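# Products of Random Matrices Follow the Free Multiplicative Convolution Uniformly in the Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a product of $n$ arbitrary positive semidefinite $d\times d$ matrices separated by independent Haar unitary matrices. We prove that, with high probability, the distribution of its squared singular values is within Kolmogorov distance $C(\log d)/d$ of the free multiplicative convolution of the corresponding distributions of the factors. The constant is absolute: it depends neither on $n$ nor on the factors. The order $(\log d)/d$ is optimal. Consequently, the law of large numbers for free multiplicative convolution holds for these products when $n$ and $d$ tend to infinity at any relative rate.

## 1 Introduction

### 1.1 Laws of large numbers for multiplication

Let $\mathcal P_+$ be the set of probability measures on $[0,\infty)$. We write $F_\mu$ for the distribution function of $\mu$, $d_K$ for the Kolmogorov distance, and $\mu_A$ for the empirical eigenvalue distribution of a matrix $A$. Given positive semidefinite $A_1,\dots,A_n\in M_d(\mathbb C)$ and independent Haar unitary matrices $U_1,\dots,U_n$, put
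$$\Pi=A_n^{1/2}U_n\cdots A_1^{1/2}U_1,\qquad M=\Pi^*\Pi. \tag{1.1}$$

When all factors equal one matrix $A$, three laws of large numbers (LLN) are attached to this model.

1. If $d\to\infty$ first and $\mu_A\to\mu$, then $\mu_M$ approaches the free multiplicative convolution power $\mu^{\boxtimes n}$. Tucci [Tu] and Haagerup and Möller [HM] showed that its image under $x\mapsto x^{1/n}$ converges to a measure $\Phi(\mu)$. The quantile function of $\Phi(\mu)$ is $t\mapsto1/S_\mu(t-1)$, where $S_\mu$ is the S-transform.
2. If $n\to\infty$ first, the $n$-th roots of the eigenvalues of $M$ converge to limits given by the Lyapunov exponents. For their relation to $\Phi(\mu)$, see Newman [Ne] and Kargin [Ka].
3. The expected characteristic polynomial of $M$ is a finite free multiplicative convolution power [MSS]. Fujie and Ueda [FU] proved that the $n$-th roots of its zeros converge to the ratios $\widetilde e_k/\widetilde e_{k-1}$ of normalized elementary symmetric polynomials in the eigenvalues of $A$. They conjectured that these ratios are distributed according to $\Phi(\mu)$ as $d\to\infty$. This was confirmed in [AFPU].

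These are iterated limits, and they concern only $n$-th roots. Their agreement suggests a stronger question. Does the free convolution describe the spectrum of $M$ itself, with an error that does not grow with $n$?

For two factors, nearly optimal rigidity estimates are known under regularity assumptions on the spectra: see Bao, Erdős and Schnelli [BES] for sums and Ding and Ji [DJ] for products. When $n$ and $d$ grow together, Gorin and Sun [GS] obtained a LLN and Gaussian fluctuations for identical factors, assuming in particular a compactly supported limiting spectrum. Hanin and Paouris [HP] and Hanin and Jiang [HJ] gave non-asymptotic Kolmogorov bounds to the limit law for Gaussian factors and for a class of factors with i.i.d. entries. We know of no earlier bound that covers arbitrary factors and is uniform in $n$.

### 1.2 Main result

**Theorem 1.1.** *There is an absolute constant $C$ such that, for all $d\ge2$, $n\ge1$, $s>0$ and all positive semidefinite $A_1,\dots,A_n\in M_d(\mathbb C)$, the matrix (1.1) satisfies*
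$$\mathbb P\Big(d_K\big(\mu_M,\ \mu_{A_1}\boxtimes\cdots\boxtimes\mu_{A_n}\big)>\frac sd\Big)\le d^{C}e^{-s/C}.$$

Thus, with high probability, every eigenvalue of $M$ lies within $O(\log d)$ ranks of the corresponding free quantile. This holds in the bulk, at edges and at atoms, and throughout the passage from the free regime to the Lyapunov regime. The order $\log d$ cannot be improved (Example 6.3).

The proof merges the factors two at a time. Each merger costs $O(\log d)$ eigenvalues, so the triangle inequality gives only $O(n\log d)$. However, subordination assigns to the factors nonnegative weights with bounded sum, and the order of merging does not affect the law of the spectrum. We always merge the two lightest factors, as in Huffman coding. When $m$ factors remain, the error then carries a factor $1/m$ and is almost centered. Where the spectrum is too sparse for this argument, we use ratios of consecutive principal minors, which are the random counterparts of the ratios in [FU].

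Section 2 contains preliminaries. Section 3 treats two factors, and Section 4 treats ratios of minors. Theorem 1.1 is proved in Section 5. In Section 6 we return to the LLN, derive the additive analogue, and state a conjecture.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ and $\asymp$ are also absolute. We write $\mathbb D(\omega,r)$ for a disc, $\mathbb C^\pm$ for the open half-planes, and $\|\alpha\|_2^2=k^{-1}\operatorname{Tr}\alpha^*\alpha$ for $\alpha\in M_k(\mathbb C)$. A subscript $A$ stands for $\mu_A$.

The distance $d_K$ is lower semicontinuous under weak convergence. Replacing $A_i$ by $A_i+\varepsilon I$ and using Fatou's lemma, we may assume until Section 6 that all factors are positive definite.

### 2.1 Free multiplicative convolution

Let $\mu$ be a probability measure with compact support in $(0,\infty)$. Let $\Sigma=\{|\operatorname{Im}\zeta|<\pi\}$ and $\Sigma_+=\Sigma\cap\mathbb C^+$. For $\zeta\in\Sigma$, put $p_x=e^\zeta/(x+e^\zeta)$ and
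$$f_\mu(\zeta)=d\int\log(x+e^\zeta)\,\mu(\mathrm dx),\qquad J_\mu(\zeta)=d\int|p_x(1-p_x)|\,\mu(\mathrm dx),$$
$$v=\frac{f_\mu'(\zeta)}d=\int p_x\,\mu(\mathrm dx),\qquad \chi=\log v-\log(1-v),\qquad \tau_\mu(\zeta)=\frac{\int|p_x-v|^2\mu(\mathrm dx)}{|v(1-v)|}.$$
Then
$$\operatorname{Im}f_\mu'(\zeta)=J_\mu(\zeta)\sin\operatorname{Im}\zeta,\qquad |f_\mu''|\le J_\mu. \tag{2.1}$$
For $\zeta\in\Sigma_+$, write $\varepsilon=\operatorname{Im}\zeta$ and $\delta=\operatorname{Im}\chi\in(0,\pi)$. We have
$$|v(1-v)|\sin\delta=\operatorname{Im}v,\qquad \tau_\mu=\frac{\sin(\varepsilon-\delta)}{\sin\varepsilon},\qquad |f_\mu''|\ge d\,|v(1-v)|(1-\tau_\mu). \tag{2.2}$$
Indeed, $v(1-\bar v)$ has argument $\delta$. The second identity follows by integrating the real quantity $p_x(1-\bar p_x)e^{-i\varepsilon}$. The inequality follows from $f_\mu''/d=v(1-v)-\int(p_x-v)^2\mu(\mathrm dx)$. In particular, $\delta\le\varepsilon$.

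In these coordinates, the subordination theorem [Bi, BB] reads as follows. If $\mu=\mu_1\boxtimes\mu_2$, there are holomorphic maps $\omega_1,\omega_2:\Sigma\to\Sigma$, commuting with conjugation, such that
$$f_\mu'(\zeta)=f_{\mu_1}'(\omega_1)=f_{\mu_2}'(\omega_2),\qquad \zeta=\omega_1+\omega_2-\chi. \tag{2.3}$$
Comparing derivatives and letting $\zeta\to+\infty$, we obtain
$$f_\mu(\zeta)=f_{\mu_1}(\omega_1)+f_{\mu_2}(\omega_2)-d\log(1+e^\chi). \tag{2.4}$$

On $\mathbb R$, the function $f_\mu'$ increases from $0$ to $d$, and
$$|f_\mu'''|\le f_\mu''\le f_\mu'(d-f_\mu')/d. \tag{2.5}$$
Let $\sigma_\mu:(0,d)\to\mathbb R$ be its inverse. The function
$$Q_\mu(x)=\frac{d-x}{x}e^{\sigma_\mu(x)}=e^{\sigma_\mu(x)-\sigma_I(x)}=\frac1{S_\mu(x/d-1)}$$
is nondecreasing, and $Q_{\mu_1\boxtimes\mu_2}=Q_{\mu_1}Q_{\mu_2}$.

We use two elementary estimates. Since $\arg(x+e^\zeta)$ is monotone in $x$,
$$|\operatorname{Im}(f_\nu-f_\mu)|\le\pi d\cdot d_K(\mu,\nu)\quad\text{on }\Sigma. \tag{2.6}$$
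If $h$ is holomorphic on $\mathbb D(\omega,r)$ and $Y$ is the mean of $|\operatorname{Im}h|$ over this disc, then
$$|\operatorname{Im}h|+r|h'|+r^2|h''|\le CY\quad\text{on }\mathbb D(\omega,r/2). \tag{2.7}$$

### 2.2 Merging of factors

To *merge* $A$ and $B$ means to replace them by $B^{1/2}U^*AUB^{1/2}$, where $U$ is a new independent Haar unitary matrix. Convolution of bi-unitarily invariant measures on $GL_d(\mathbb C)$ is associative and commutative. By induction on $n$, we may therefore merge $A_1,\dots,A_n$ in any order, even one that depends on the spectra obtained so far. The final spectrum always has the law of the spectrum of (1.1).

**Lemma 2.1.** *Let $\mu$ be a deterministic and $\nu$ a random probability measure. If $\mathbb P(d|F_\nu(E)-F_\mu(E)|>s)\le p$ for all $E$ outside a countable set, then $\mathbb P(d\cdot d_K(\mu,\nu)>s+1)\le2dp$.*

*Proof.* By Fatou's lemma, the hypothesis holds for both one-sided limits at every $E$. Apply it at the $i/d$-quantiles of $\mu$, $1\le i<d$, and use monotonicity. ∎

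### 2.3 A pairing of two matrices

Let $\mu$ and $\nu$ be measures of the same mass $k$, compactly supported in $\mathbb C^-$ and $\mathbb C^+$ respectively. For $(w,\xi)\in\mathbb C^+\times\mathbb C^-$, define
$$L(w,\xi)=\int\log(w-a)\,\mu(\mathrm da)+\int\log(b-\xi)\,\nu(\mathrm db)-k\log(w-\xi).$$
Put $\Gamma_\mu(w)=w-k\big/\!\int(w-a)^{-1}\mu(\mathrm da)$. The critical points of $L$ are the solutions of $\xi=\Gamma_\mu(w)$, $w=\Gamma_\nu(\xi)$.

If a closed disc in $\mathbb C^-$ supports $\mu$, it contains $\Gamma_\mu(\mathbb C^+)$, because its image under $a\mapsto(w-a)^{-1}$ is convex. The same holds for $\nu$. Hence $\Gamma_\nu\circ\Gamma_\mu$ is a strict contraction in the hyperbolic metric. So $L$ has exactly one critical point, which depends smoothly on parameters. We denote the critical value by $\mathcal F(\mu,\nu)$. Clearly $|\operatorname{Im}\mathcal F|\le2\pi k$.

If $\nu'$ is obtained from $\nu$ by moving mass $s$, differentiation along the segment from $\nu$ to $\nu'$ gives
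$$|\operatorname{Im}\mathcal F(\mu,\nu)-\operatorname{Im}\mathcal F(\mu,\nu')|\le\pi s. \tag{2.8}$$
Put $\kappa(b,\xi)=\operatorname{Im}b\,|\operatorname{Im}\xi|/|b-\xi|^2$. Its logarithm is Lipschitz in each variable for the hyperbolic metric. If $w=\Gamma_\nu(\xi)$, then taking imaginary parts in $\int(b-\xi)^{-1}\nu(\mathrm db)=k/(w-\xi)$ gives
$$\bar\rho:=\frac{|\operatorname{Im}\xi|}{k\operatorname{Im}w}\int\Big|\frac{w-b}{b-\xi}\Big|^2\nu(\mathrm db)=1-\frac{\int\kappa(b,\xi)\,\nu(\mathrm db)}{k\,\kappa(w,\xi)}. \tag{2.9}$$

Call $(T,Z)$ *admissible* if $T\in M_k(\mathbb C)$ has negative definite imaginary part and $Z$ is diagonal with entries in $\mathbb C^+$. Define $\mathcal F(T,Z)$ through the eigenvalue counting measures, and put
$$H(T,Z)=\log\det(Z-U^*TU)-\mathcal F(T,Z),$$
where $U$ is Haar unitary. Here $\log\det$ is the sum of the principal logarithms of the eigenvalues. It is continuous on the convex set of matrices with positive definite imaginary part.

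At the critical point, the matrices
$$\alpha=(w-\xi)(w-T)^{-1}-I,\qquad \beta=(w-\xi)(Z-\xi)^{-1}-I$$
have trace zero. Put $\rho(T,Z)=\|\alpha\|_2^2\|\beta\|_2^2$. The resolvent $G=(w-T)^{-1}$ satisfies $-\operatorname{Im}G\ge(\operatorname{Im}w)G^*G$. Therefore $\|\alpha\|_2^2\le|\operatorname{Im}\xi|/\operatorname{Im}w$, and so $\rho\le\bar\rho$.

**Lemma 2.2.**

1. *Suppose that $\omega_1,\omega_2\in\Sigma_+$ satisfy $f_{\mu_1}'(\omega_1)=f_{\mu_2}'(\omega_2)$ and that $\zeta=\omega_1+\omega_2-\chi$ lies in $\Sigma_+$. Then $\omega_1,\omega_2$ are the values at $\zeta$ of the subordination functions.*
2. *Let $M$ be obtained by merging $A$ and a diagonal $B$, and let $h=f_M-f_{\mu_A\boxtimes\mu_B}$. For each $\zeta\in\Sigma_+$ there is an admissible pair $(T,Z)$, with the entries of $Z$ on a line, such that*
$$H(T,Z)=h(\zeta),\qquad\rho(T,Z)=\tau_A(\omega_1(\zeta))\,\tau_B(\omega_2(\zeta)).$$

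*Proof.* Let $\eta=(\pi-\operatorname{Im}\zeta)/2$. Push $d\mu_1$ forward by $x\mapsto-e^{i\eta}x$ and $d\mu_2$ by $x\mapsto e^{\zeta+i\eta}/x$, where $d\mu_i$ denotes the measure of mass $d$. Any pair as in (1) gives a point
$$(w,\xi)=\big(e^{\omega_1+i\eta},\,-e^{\omega_1-\chi+i\eta}\big),$$
which lies in $\mathbb C^+\times\mathbb C^-$ because $\operatorname{Im}\chi\le\operatorname{Im}\omega_i$. For $a=-e^{i\eta}x$ and $b=e^{\zeta+i\eta}/x$ we compute
$$\frac{w-\xi}{w-a}=\frac1v\,\frac{e^{\omega_1}}{x+e^{\omega_1}},\qquad \frac{w-\xi}{b-\xi}=\frac1{1-v}\,\frac{x}{x+e^{\omega_2}}.$$
Both have mean one, so $(w,\xi)$ is the critical point. Its uniqueness proves (1).

For (2), take $T=-e^{i\eta}A$ and $Z=e^{\zeta+i\eta}B^{-1}$. The last display gives the formula for $\rho$. By (2.4), $\mathcal F=f_{\mu_A\boxtimes\mu_B}(\zeta)+id\eta-\log\det B$. Also $\log\det(Z-U^*TU)=f_M(\zeta)+id\eta-\log\det B$. The branches agree when $U^*AU$ is diagonal, and hence for all $U$ by continuity. ∎

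## 3 Products of two matrices

We first bound $H$ when $\rho$ is small. The idea of estimating the coefficients of a reversed characteristic polynomial in $L^2$ is borrowed from [BCG]. Below, $e_j(X)=\operatorname{Tr}\wedge^jX$.

**Lemma 3.1.** *If $\alpha,\beta\in M_k(\mathbb C)$ have trace zero and $j\ge1$, then $\mathbb E|e_j(U^*\alpha U\beta)|^2\le(C\|\alpha\|_2^2\|\beta\|_2^2)^j$.*

*Proof.* Normalize $\|\alpha\|_2=\|\beta\|_2=1$. Maclaurin's inequality gives $\|\wedge^i\alpha\|_{\rm HS}^2=e_i(\alpha^*\alpha)\le\binom ki$. If $j>k/4$, then $|e_j|\le\binom kj\le16^j$.

Let $j\le k/4$. We identify $\operatorname{End}(\wedge^j\mathbb C^k)$ with the forms of bidegree $(j,j)$, so that $\wedge^j(X+Y)=\sum_i(\wedge^iX)\wedge(\wedge^{j-i}Y)$. The Lefschetz decomposition is the orthogonal sum
$$\operatorname{End}(\wedge^j\mathbb C^k)=\bigoplus_{i+l=j}V_i\wedge(\wedge^lI).$$
The primitive spaces $V_i$ are inequivalent irreducible $U(k)$-modules, closed under adjoints. They satisfy
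$$\dim V_i=\binom ki^2-\binom k{i-1}^2\ge\frac12\binom ki^2,\qquad \|\phi\wedge(\wedge^lI)\|_{\rm HS}^2=\binom{k-2i}l\|\phi\|_{\rm HS}^2\quad(\phi\in V_i).$$

The operators $\wedge^iX$ span $\operatorname{End}(\wedge^i\mathbb C^k)$. Hence the identity $\det(I+\alpha(X+t))=\det(I+t\alpha)\det(I+(I+t\alpha)^{-1}\alpha X)$ yields
$$\sum_lt^l\operatorname{Tr}\big[(\wedge^{i+l}\alpha)(\phi\wedge(\wedge^lI))\big]=\operatorname{Tr}\big[\det(I+t\alpha)\,(\wedge^i(I+t\alpha)^{-1})\,(\wedge^i\alpha)\,\phi\big].$$
The operator norm of $\det(I+t\alpha)\wedge^i(I+t\alpha)^{-1}$ is the product of the $k-i$ largest singular values of $I+t\alpha$. Since $\operatorname{Tr}\alpha=0$, this is at most
$$\Big(\frac{k(1+|t|^2)}{k-i}\Big)^{(k-i)/2}\le e^{(i+k|t|^2)/2}.$$
Apply Cauchy's estimate on $|t|^2=l/k$ (take $t=0$ if $l=0$), and use $\binom{k-2i}l\ge(k/2l)^l$. We find that the $i$-th component of $\wedge^j\alpha$ has squared norm at most $(2e)^j\binom ki$. The same holds for $\beta$. Schur orthogonality now gives $\mathbb E|e_j|^2\le2(j+1)(2e)^{2j}$. ∎

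**Lemma 3.2.** *There is an absolute $\rho_0>0$ such that every admissible pair with $\rho\le\rho_0$ satisfies*
$$|\mathbb E\operatorname{Im}H|\le C\rho,\qquad \mathbb E\cosh\big(\tfrac15\operatorname{Im}H\big)-1\le C\rho.$$

*Proof.* Put $R(t)=\det(I-tU^*\alpha U\beta)$. Writing $Z-U^*TU=(Z-\xi)+(w-U^*TU)-(w-\xi)$, we get $e^H=R(1)$. For $0\le t\le1$, the matrix $Z_t=\xi+(w-\xi)(I+t\beta)^{-1}$ has entries in $\mathbb C^+$ by convexity, and $(T,Z_t)$ has the same critical point. Since $Z_0=wI$ and $H(T,Z_0)=0$, the number $H$ is the value at $1$ of the continuous logarithm of $R$ along $[0,1]$.

Let $W=\sum_{j\ge1}2^j|e_j(U^*\alpha U\beta)|$. Lemma 3.1 gives $\mathbb EW^2\le C\rho$. Since $\mathbb Ee_1=0$, it also gives $|\mathbb ER(1)-1|\le C\rho$.

If $W\le1$, then $|R-1|\le W/2$ on $[0,1]$, so $|H|\le W$ and $H=R(1)-1+O(W^2)$. If $W>1$, we use Backlund's classical argument. The polynomial $\frac12(R(t)+\overline{R(\bar t)})$ equals $1$ at $0$ and is bounded by $1+W$ on $|t|\le2$. By Jensen's formula, $\operatorname{Re}R$ has at most $\log_2(1+W)$ zeros in $[0,1]$. Hence $|\operatorname{Im}H|\le\pi(1+\log_2(1+W))$.

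In both cases, $|\operatorname{Im}H|\le10\log(1+W)$ and $\operatorname{Im}H=\operatorname{Im}R(1)+O(W^2)$. The first bound gives $\cosh(\operatorname{Im}H/5)-1\le2W^2$. Taking expectations finishes the proof. ∎

Next we remove the smallness of $\rho$ by repeatedly exposing a fixed fraction of the coordinates.

**Proposition 3.3.** *If $(T,Z)$ is admissible of size $k$ and the entries of $Z$ lie on a line, then $\mathbb Ee^{c|\operatorname{Im}H(T,Z)|}\le(2k)^C$.*

*Proof.* **Step 1: Schur complement.** Let $q$ be a large absolute integer. Since $|\operatorname{Im}H|\le3\pi k$, we may assume that $k$ exceeds a large absolute constant. Order the entries of $Z$ along the line. Let $Z_1$ consist of every $q$-th entry and $Z_2$ of the other $k'=k-\lfloor k/q\rfloor$ entries. Let $\mu,\nu_1,\nu_2$ be the counting measures of $T,Z_1,Z_2$. Write $\widetilde T=U^*TU$ in the corresponding blocks, and put
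$$p=\log\det(Z_1-\widetilde T_{11}),\qquad T'=\widetilde T_{22}+\widetilde T_{21}(Z_1-\widetilde T_{11})^{-1}\widetilde T_{12}.$$
The matrix $-T'$ is a Schur complement of $(Z_1\oplus0)-\widetilde T$, so $\operatorname{Im}T'<0$. Whenever $\operatorname{Im}X>0$, we have
$$\log\det(Z_1\oplus X-\widetilde T)=p+\log\det(X-T').$$
The branches agree by continuity from block diagonal $\widetilde T$.

Replacing $U$ by $U(I\oplus U')$, with $U'$ independent and Haar, fixes $p$ and conjugates $T'$. Hence $H(T,Z)$ has the law of $\Delta+H(T',Z_2)$, where the second term uses $U'$ and
$$\Delta=p+\mathcal F(T',Z_2)-\mathcal F(T,Z).$$
The size becomes bounded after $O(\log k)$ such steps, so it suffices to show that $\mathbb Ee^{c|\operatorname{Im}\Delta|}\le C$. Since $|\operatorname{Im}\Delta|\le Ck$, it is enough to prove
$$\mathbb P(|\operatorname{Im}\Delta|>Cs)\le Ce^{-cs}\qquad\text{for integers }q\le s\le k/2. \tag{3.1}$$

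**Step 2: regularization.** For $z\in\mathbb C^+$, let $\nu_2^z$ be obtained by moving $s$ fixed atoms of $\nu_2$ to $z$. Let $(w,\xi)$ be the critical point for $(\mu,\nu_1+\nu_2^z)$. The map $z\mapsto\bar\xi$ is continuous and takes values in a fixed closed disc in $\mathbb C^+$. By Brouwer's theorem, we may choose $z$ with $z=\bar\xi$. Put $w'=\Gamma_{\nu_2^z}(\xi)$. Since $\kappa(\bar\xi,\xi)=1/4$ and $\bar\rho\ge0$, formula (2.9) gives
$$k\kappa(w,\xi)\ge s/4,\qquad k'\kappa(w',\xi)\ge s/4. \tag{3.2}$$

Consider the function
$$V(b)=\frac{|\operatorname{Im}\xi|}{k\operatorname{Im}w}\Big|\frac{w-b}{b-\xi}\Big|^2.$$
On $\mathbb C^+$ we have $V\le4/(k\kappa(w,\xi))\le16/s$. By (2.9), $\int V\,\mathrm d(\nu_1+\nu_2^z)\le1$, so $\int V\,\mathrm d(\nu_1+\nu_2)\le17$. Each set $\{V>t\}$ meets the line in at most two intervals. Its $\nu_1$-mass therefore exceeds $1/q$ times its $(\nu_1+\nu_2)$-mass by at most $2$. Integrating in $t$, we get $\int V\,\mathrm d\nu_1\le17/q+32/s\le49/q$.

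The pair $(T,Z_1\oplus w'I)$ also has critical point $(w,\xi)$. Its matrix $\beta$ has trace zero and is scalar on the larger block. By Cauchy–Schwarz, this block contributes no more to $\|\beta\|_2^2$ than the other one. Thus $\bar\rho\le98/q$ for this pair. We fix $q$ so that $98/q\le\rho_0/2$.

The critical point of $(T,Z_1\oplus xI)$ is holomorphic in $x\in\mathbb C^+$. By the Schwarz–Pick lemma and the last expression in (2.9), we still have $\bar\rho\le\rho_0$ for $x\in\mathbb D(w',c\operatorname{Im}w')$. On this disc, apply Lemma 3.2, Jensen's inequality and (2.7) to
$$h(x)=H(T,Z_1\oplus xI)=p+\log\det(x-T')-\mathcal F(T,Z_1\oplus xI).$$
For any small absolute $c'$, we obtain, with probability at least $1-Ce^{-cs}$,
$$|\operatorname{Im}h(w')|+(\operatorname{Im}w')|h'(w')|\le c's. \tag{3.3}$$

**Step 3: an exact critical point.** Assume (3.3). Let $\mu'$ be the counting measure of $T'$, and let $L'$ be the function $L$ of the pair $(\mu',\nu_2^z)$. The definitions give
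$$p+L'(w',\xi)=h(w')+\mathcal F(\mu,\nu_1+\nu_2^z). \tag{3.4}$$
Put $\xi'=\Gamma_{\mu'}(w')$ and $u=(\operatorname{Im}w')|h'(w')|/(k'\kappa(w',\xi))$. By (3.2) and (3.3), $u\le4c'$. Since
$$h'(w')=\frac{k'}{w'-\xi'}-\frac{k'}{w'-\xi},$$
we have $|\xi'-\xi|\le2u|\operatorname{Im}\xi|$.

For $x$ on the segment $[\xi,\xi']$, Schwarz–Pick gives $|\Gamma_{\nu_2^z}(x)-w'|\le Cu\operatorname{Im}w'$. Consequently,
$$|\partial_xL'(w',x)|=\Big|\frac{k'}{w'-x}-\frac{k'}{\Gamma_{\nu_2^z}(x)-x}\Big|\le\frac{Cc's}{|\operatorname{Im}\xi|}.$$
In particular, $L'(w',\xi')=L'(w',\xi)+O(s)$. Define $z'$ by
$$\frac s{z'-\xi'}=\frac s{z-\xi'}+\partial_xL'(w',x)\big|_{x=\xi'}.$$
Because $z=\bar\xi$, we have $|z'-z|\le Cc'\operatorname{Im}z$. So $z'\in\mathbb C^+$ if $c'$ is small. By construction, $(w',\xi')$ is the critical point for $(\mu',\nu_2^{z'})$. Hence
$$\operatorname{Im}\mathcal F(\mu',\nu_2^{z'})=\operatorname{Im}L'(w',\xi')+O(s).$$
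Together with (3.3), (3.4) and two applications of (2.8), this gives $|\operatorname{Im}\Delta|\le Cs$. This proves (3.1). ∎

**Corollary 3.4.** *Let $M$ be obtained by merging $A$ and $B$, and let $D=d\cdot d_K(\mu_M,\mu_A\boxtimes\mu_B)$. Then $\mathbb Ee^{cD}\le d^C$.*

*Proof.* By Lemma 2.2 and Proposition 3.3, $\mathbb Ee^{c|\operatorname{Im}h(\zeta)|}\le d^C$ for all $\zeta\in\Sigma_+$. If $E$ is not an atom of $\nu$, then $\operatorname{Im}f_\nu(\zeta)\to\pi dF_\nu(E)$ as $\zeta\to\log E+i\pi$. Apply Fatou's lemma, Markov's inequality and Lemma 2.1, and integrate the resulting tail bound. ∎

## 4 Ratios of principal minors

Fix $1\le k\le d$ and put $j=d+1-k$. Let $r_k(A)$ be the ratio of the $k$-th to the $(k-1)$-st leading principal minor of $U^*AU$. The ratio of the expectations of these minors is the limit root $\widetilde e_k/\widetilde e_{k-1}$ of [FU]. We use instead the moments $\varphi_A(p)=\mathbb E\,r_k(A)^p$.

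Successive QR decompositions show that $r_k(M)$ has the law of a product of independent copies of the $r_k(A_i)$. Thus
$$\mathbb E\varphi_M(p)=\prod_{i=1}^n\varphi_{A_i}(p). \tag{4.1}$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$. Let $N_t$ be a sum of independent Bernoulli variables with means $\lambda_i/(\lambda_i+t)$. Define a real random variable $X_A$ and a function $\Psi_A$ by
$$\mathbb P(X_A>\log t)=\mathbb P(N_t\ge k),\qquad\Psi_A(p)=\log\mathbb Ee^{pX_A}.$$

**Lemma 4.1.** *For $-j<p<k$, we have $\varphi_A(p)=e^{\Psi_A(p)-\Psi_I(p)}$. If $2<j+p<d-1$, then*
$$\sigma_A(j+p-2)\le\Psi_A'(p)\le\sigma_A(j+p+1).$$

*Proof.* Let $e_{k-1}^{(i)}$ be the elementary symmetric polynomial in the eigenvalues other than $\lambda_i$. The density of $X_A$ is
$$G(x)=e^{jx-f_A(x)}\sum_i\frac{\lambda_ie_{k-1}^{(i)}}{e^x+\lambda_i}.$$
Hence $\Psi_A$ is finite and analytic on $(-j,k)$. For distinct eigenvalues, partial fractions give
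$$\mathbb P(N_t\ge k)=(-1)^{k-1}\sum_i\frac{\lambda_i^{j}\,e_{k-1}^{(i)}}{(t+\lambda_i)\prod_{l\ne i}(\lambda_i-\lambda_l)}.$$
Let $0<p<1$ and integrate against $pt^{p-1}\mathrm dt$. Up to a factor independent of $A$, we find that $\mathbb Ee^{pX_A}$ equals
$$\sum_i\frac{\lambda_i^{d-k+p}\,e_{k-1}^{(i)}}{\prod_{l\ne i}(\lambda_i-\lambda_l)}.$$
The Gelfand–Naimark formula [GN] states that
$$\mathbb E\prod_ir_i(A)^{s_i}=\frac{\det(\lambda_l^{d-i+s_i})}{\det(\lambda_l^{d-i})}\prod_{i<l}\frac{l-i}{l-i+s_i-s_l}.$$
Take $s_k=p$ and all other $s_i=0$, and expand along row $k$. This shows that $\varphi_A(p)$ is proportional to the same sum. Continuity in $A$, the value at $A=I$ and analyticity in $p$ prove the first assertion.

The formula for $G$ gives $j-1\le G'/G+f_A'\le j$. Let $\mathbb E_p$ refer to the density proportional to $e^{px}G(x)$. Integration by parts yields
$$\mathbb E_p[e^Xf_A'(X)]\le(j+p+1)\,\mathbb E_pe^X,\qquad \mathbb E_p[e^{-X}f_A'(X)]\ge(j+p-2)\,\mathbb E_pe^{-X}.$$
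The function $tf_A'(\log t)$ is convex in $t$, and $tf_A'(-\log t)$ is concave. By Jensen's inequality,
$$\sigma_A(j+p-2)\le-\log\mathbb E_pe^{-X}\le\mathbb E_pX\le\log\mathbb E_pe^X\le\sigma_A(j+p+1).$$
Finally, $\Psi_A'(p)=\mathbb E_pX$. ∎

The next bounds contain no multiplicative constant, so they can be multiplied over any number of factors. The proof follows Hoeffding's smoothing method [Ho].

**Lemma 4.2.** *Let $p>0$. Whenever the argument of $Q_A$ lies in $(0,d)$,*
$$\varphi_A(p)\le Q_A(j+p+2)^p,\qquad\varphi_A(-p)\le Q_A(j-p-3)^{-p}.$$

*Proof.* The variable $1/r_k(A)$ has the law of $r_{d+1-k}(A^{-1})$, and $Q_{A^{-1}}(x)=1/Q_A(d-x)$. So it suffices to prove the first bound.

Scale $A$ so that $\sigma_A(j+p+2)=0$. The numbers $\pi_i=\lambda_i/(1+\lambda_i)$ then have sum $k-p-3$. If they are all equal, the bound is an equality. It therefore suffices to show that $\mathbb Ee^{pX_A}$ increases with $u=\pi_1\pi_2$ when $s=\pi_1+\pi_2$ is fixed.

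Put $y=1/t$ and
$$q(y)=1+s(y-1)+u(y-1)^2,\qquad b(y)=\prod_{i\ge3}(1-\pi_i+\pi_iy)=\sum_lb_ly^l.$$
Then $\mathbb P(N_t\ge k)$ is the part of $qb$ of degree at least $k$, divided by $qb$. Differentiation gives
$$\partial_u\mathbb Ee^{pX_A}=p\int_0^\infty\Big[(b_{k-2}-b_{k-1})\big(1+s(y-1)\big)+b_{k-1}(y-1)\Big]\frac{y^{k-p-1}}{q(y)^2b(y)}\,\mathrm dy.$$
A sum of independent Bernoulli variables is unimodal, with mode within $1$ of its mean [Da]. Hence $b_{k-2}\ge b_{k-1}$.

It remains to show that the mean $\bar y$ of the normalized weight $y^{k-p-1}/(q^2b)$ is at least $1$. The function $m(y)=y(\log q^2b)'(y)$ is increasing and concave. Integration by parts shows that its mean is $k-p$. Therefore
$$m(\bar y)\ge k-p>k-p-3+s=m(1).\qquad∎$$

We can now handle the points near which the spectrum is sparse.

**Proposition 4.3.** *Let $M$ be as in (1.1), $\mu=\mu_{A_1}\boxtimes\cdots\boxtimes\mu_{A_n}$ and $K\ge1$. If $a\in\mathbb R$ satisfies $f_\mu''(a)\le K$, then*
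$$\mathbb P\big(d|F_M(e^a)-F_\mu(e^a)|>CK\big)\le2e^{-K}.$$

*Proof.* Let $0<x<d-K-7$ and $j=\lceil x\rceil+4$. By Lemma 4.2 and Jensen's inequality,
$$Q_M(x)^K\le\varphi_M(-1)^{-K}\le\varphi_M(K).$$
Then (4.1) and Lemma 4.2 give $\mathbb EQ_M(x)^K\le Q_\mu(x+K+7)^K$. Since $\sigma_I$ is increasing, it follows that
$$\mathbb P\big(\sigma_M(x)>\sigma_\mu(x+K+7)+1\big)\le e^{-K}.$$
The same applies to $M^{-1}$, which has the form (1.1) with factors $A_i^{-1}$. Thus, with probability at least $1-2e^{-K}$,
$$f_\mu'(a-2)-K-7\le f_M'(a-1)\le f_M'(a+1)\le f_\mu'(a+2)+K+7.$$
An outer inequality is trivial if its outer term is not in $(0,d)$.

By (2.5), these inequalities imply $f_M'(a)=f_\mu'(a)+O(K)$ and $f_M''(a)=O(K)$. Finally, $\min(p,1-p)\le2p(1-p)$ on $[0,1]$ gives $|dF_\nu(e^a)-f_\nu'(a)|\le2f_\nu''(a)$ for every $\nu$. ∎

We also need to know that the error of one merger is almost centered on the real axis.

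**Lemma 4.4.** *In the setting of Corollary 3.4, put $\mu=\mu_A\boxtimes\mu_B$ and $h=f_M-f_\mu$. Let $b\in\mathbb R$ satisfy $J:=f_\mu''(b)\ge C$. Then, for real $t$ with $|t|\le c$,*
$$\mathbb E\Big[\mathbf 1_{\{D\le cJ\}}\exp\Big(th'(b)-C|t|D\Big(|t|+\frac{D+1}J\Big)\Big)\Big]\le e^{C|t|}.$$

*Proof.* Put $x_0=f_\mu'(b)$, $j=\lfloor x_0\rfloor$ and $p=-tJ$. By (2.5), $\min(x_0,d-x_0)\ge J$, and $1/\sigma_\nu'$ is $1$-Lipschitz for every $\nu$. So $\sigma_\mu'(x)\asymp1/J$ for $|x-x_0|\le|p|+3$.

We have $\sigma_\mu=\sigma_A+\sigma_B-\sigma_I$. Since $Q_A$ and $Q_B$ are nondecreasing, $\sigma_A'$, $\sigma_B'$ and $\sigma_I'$ are at most $\sigma_\mu'$. Lemma 4.1 gives
$$(\Psi_A+\Psi_B-\Psi_I)(p)=\int_0^p\sigma_\mu(j+u)\,\mathrm du+O(|t|).$$

By (2.6) and (2.7), $|h'|+|h''|\le CD$ on $\mathbb R$. If $D\le cJ$, solving $f_\mu'+h'=x$ for $x$ in the range above gives $\sigma_M'(x)\asymp1/J$ and
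$$\sigma_M(x)=\sigma_\mu(x)-\frac{h'(b)}J+O\Big(\frac DJ\Big(|t|+\frac{D+1}J\Big)\Big).$$
On this event, Lemma 4.1 therefore gives
$$\Psi_M(p)-(\Psi_A+\Psi_B-\Psi_I)(p)=th'(b)+O\Big(|t|+|t|D\Big(|t|+\frac{D+1}J\Big)\Big).$$
By (4.1) and Lemma 4.1, the exponential of the left side has expectation one. ∎

## 5 Main result

Let $\mu=\mu_{A_1}\boxtimes\cdots\boxtimes\mu_{A_n}$. Fix $K\ge C_0\log d$, with $C_0$ a large absolute constant, and a point $E=e^a$ that is not an atom of $\mu$. We will show that
$$\mathbb P\big(d|F_M(E)-F_\mu(E)|>CK\big)\le d^Ce^{-cK}. \tag{5.1}$$
By Proposition 4.3, we may assume that $f_\mu''(a)>K$.

The function $\phi\mapsto\phi\operatorname{Im}f_\mu'(a+i(\pi-\phi))$ tends to $0$ as $\phi\downarrow0$, and exceeds $f_\mu''(a)$ at $\phi=\pi/2$. Choose $\phi\in(0,\pi/2)$ at which it equals $K$. From now on we fix
$$\zeta_0=a+i(\pi-\phi),\qquad v=f_\mu'(\zeta_0)/d,\qquad P=d\operatorname{Im}v=K/\phi,$$
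together with $\chi=\log v-\log(1-v)$ and $\delta=\operatorname{Im}\chi$. If $\delta\le\pi/2$, then $|v(1-v)|\le1$. So (2.2) gives, in all cases,
$$\delta\ge1/d. \tag{5.2}$$

A *mark* of a measure $\nu$ is a point $\omega\in\Sigma_+$ with $f_\nu'(\omega)=dv$. To a marked measure we attach a *weight* and an *action*,
$$\theta=\operatorname{Im}\omega-\delta\ge0,\qquad \ell=f_\nu(\omega)-dv(\omega-\chi)-d\log(1+e^\chi).$$
By (2.3), the factors have marks $\omega_i$ with $\chi+\sum_i(\omega_i-\chi)=\zeta_0$.

Conversely, take any list of marked measures whose *total mark* $\zeta=\chi+\sum_i(\omega_i-\chi)$ lies in $\Sigma_+$. Their weights have sum less than $\pi-\delta$. By Lemma 2.2(1) and (2.4), $\zeta$ is a mark of their free convolution, and its action is the sum of their actions.

We keep $v$ fixed and let the marks move. This is a discrete form of the method of characteristics, used for Dyson Brownian motion in [HL]. The action then keeps track of the distribution function.

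**Lemma 5.1.** *Let $\ell_0$ be the action of $(\mu,\zeta_0)$. If $\nu$ has a mark $\zeta$ with $|\zeta-\zeta_0|\le\phi/2$ and action $\ell$, then*
$$d|F_\nu(E)-F_\mu(E)|\le|\operatorname{Im}(\ell-\ell_0)|+CK.$$

*Proof.* We claim that
$$\big|\operatorname{Im}[f_\nu(\zeta)+(a+i\pi-\zeta)f_\nu'(\zeta)]-\pi dF_\nu(E)\big|\le C\phi^2J_\nu(\zeta).$$
By linearity, it suffices to check this for a point mass at $x$. If $|\log x-a|<\phi$, the left side is $O(d)$ and $\phi^2J_\nu(\zeta)\asymp d$. Otherwise $|f_\nu''|\asymp J_\nu(\zeta)$ on the segment from $\zeta$ to $a+i\pi$, and Taylor's formula applies.

By (2.1), $\phi^2J_\nu(\zeta)\asymp\phi P=K$. The bracket differs from $\ell$ by a constant independent of $(\nu,\zeta)$. Subtract the same estimate for $(\mu,\zeta_0)$. ∎

Put
$$\gamma_m=\frac{\log d}{m^2}+\min\Big(\frac1m,\frac1{m^2\delta}\Big).$$
By (5.2), $\sum_{m\ge1}\gamma_m\le C\log d$.

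**Proposition 5.2.** *There are absolute constants $m_0$ and $c_2>0$ with the following property. Consider $m\ge m_0$ marked matrices whose total mark satisfies $|\zeta-\zeta_0|\le\phi/2$. Let $A,B$ have the two smallest weights, and let $\omega,\ell$ be the mark and action of $\mu_A\boxtimes\mu_B$. Let $M'$ be obtained by merging $A$ and $B$. Then there is an event $\mathcal G$, with*
$$\mathbb P(\mathcal G^c)\le m^{-2}d^Ce^{-cK},$$
*on which $M'$ has a mark $\omega'$ and action $\ell'$ such that*
$$\mathbb E[\mathbf 1_{\mathcal G}e^{c_2\Xi}]\le e^{C\gamma_m}$$
*for each of the six variables $\Xi=\pm P\operatorname{Re}(\omega'-\omega),\ \pm P\operatorname{Im}(\omega'-\omega),\ \pm\operatorname{Im}(\ell'-\ell)$.*

*Proof.* **Step 1: the new mark.** Put $g=f_{\mu_A\boxtimes\mu_B}$, $h=f_{M'}-g$ and
$$\theta=\theta_A+\theta_B,\qquad\varepsilon=\operatorname{Im}\omega=\delta+\theta,\qquad r=\pi-\varepsilon,\qquad J=P/\sin\varepsilon.$$
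For $m_0\ge8$ we have $\theta\le2(\pi-\delta)/m\le(\pi-\delta)/4$. Also $\sin\varepsilon\asymp\varepsilon r$, and $r\ge\phi/2$, so $rP\ge K/2$. By (2.2),
$$|g''(\omega)|\ge J\,\frac{\sin\varepsilon-\sin\theta}{\sin\delta}=J\,\frac{\sin(\frac{\pi-\delta}2-\theta)}{\sin\frac{\pi-\delta}2}\ge\frac J2.$$

We will use twice the following consequence of (2.7):

$(*)$ A holomorphic map $\Sigma\to\Sigma$ oscillates by $O(1)$ on $\mathbb D(\omega,r/2)$.

Applying $(*)$ to $\log(x+e^\zeta)$ and using (2.1), we get $|g''|\le CJ$ on this disc. Hence $|g'''|\le CJ/r$ on $\mathbb D(\omega,r/4)$.

Let $\overline Y$ be any upper bound for the mean of $|\operatorname{Im}h|$ over $\mathbb D(\omega,r/2)$, and put $Y=\varepsilon\overline Y$. By (2.7), on $\mathbb D(\omega,r/4)$ we have
$$|h'|\le\frac{CJY}P,\qquad|h''|\le\frac{CJY}{rP},\qquad\text{and also}\quad|\operatorname{Im}h(\omega)|\le CY. \tag{5.3}$$
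The last bound is immediate if $\varepsilon>r/4$. Otherwise it follows by integrating $h'$ from the real axis, where $h$ is real.

Let $\mathcal G=\{Y\le c_1K\}$, with $c_1$ small. On $\mathcal G$, the function $f_{M'}''$ stays within $J/4$ of $g''(\omega)$ on a disc $\mathbb D(\omega,2cr)$. For $x\in\mathbb D(\omega,cr)$, the contraction principle therefore gives a solution $x'$ of $f_{M'}'(x')=g'(x)$. It is holomorphic in $x$ and satisfies $|x'-x|\le CY/P$. By (2.1), $x'$ is real when $x$ is real, and the solution $\omega'$ at $x=\omega$ lies in $\Sigma_+$. So $\omega'$ is a mark. Taylor's formula gives
$$P(\omega'-\omega)=-\frac{Ph'(\omega)}{g''(\omega)}+O\Big(\frac{Y^2}K\Big).$$

Next, $\ell'-\ell=h(\omega)+\mathcal E(\omega)$, where
$$\mathcal E(x)=f_{M'}(x')-f_{M'}(x)-(x'-x)f_{M'}'(x').$$
On $\mathbb D(\omega,cr)$ we have $|\mathcal E|\le CJY^2/P^2\le CY^2/(\varepsilon K)$. If $\varepsilon\ge cr/2$, then $\varepsilon\asymp1$. Otherwise, we use that $\mathcal E$ is real on the real axis, and apply Cauchy's estimate. In both cases $\operatorname{Im}\mathcal E(\omega)=O(Y^2/K)$. Thus, on $\mathcal G$,
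$$\Xi=\Xi_0+O(Y^2/K). \tag{5.4}$$
Here $\Xi_0$ is, up to sign, $\operatorname{Im}h(\omega)$ or the real or imaginary part of $Ph'(\omega)/g''(\omega)$. It is real-linear in $h$, and $|\Xi_0|\le CY$ holds also outside $\mathcal G$.

**Step 2: the case $m\delta\ge C_1$.** Here $C_1$ is a large absolute constant. By Lemma 2.2 and (2.2), the parameter $\rho$ at $\omega$ is
$$\frac{\sin\theta_A}{\sin(\delta+\theta_A)}\cdot\frac{\sin\theta_B}{\sin(\delta+\theta_B)}\le\frac C{(m\delta)^2}.$$
The same bound holds throughout $\mathbb D(\omega,r/2)$. To see this, write the numerator of $\tau_\nu(\zeta)$ as
$$\frac12\iint\frac{|e^\zeta|^2|x-y|^2}{|x+e^\zeta|^2|y+e^\zeta|^2}\,\nu(\mathrm dx)\,\nu(\mathrm dy).$$
Then apply $(*)$ to the subordination functions $\omega_i$, to $\log(x+e^{\omega_i})$, to $\log(g'/d)$ and to $\log(1-g'/d)$.

Take $\overline Y$ to be the mean itself. Lemma 3.2, the symmetry $h(\bar x)=\overline{h(x)}$ and Jensen's inequality give $\mathbb E\cosh(\overline Y/5)-1\le C/(m\delta)^2$. Since $\varepsilon\le C\delta$, it follows that
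$$\mathbb E[Y^2e^{cY}]\le C/m^2.$$
This gives the bound on $\mathbb P(\mathcal G^c)$.

Lemma 3.2 also gives $|\operatorname{Im}\mathbb Eh|\le C/(m\delta)^2$ on the disc. Applying (5.3) to $\mathbb Eh$, we get $|\mathbb E\Xi_0|\le C/(m^2\delta)$. For small $c_2$, (5.4) implies the pointwise inequality
$$\mathbf 1_{\mathcal G}e^{c_2\Xi}\le1+c_2\Xi_0+CY^2e^{cY}.$$
Taking expectations finishes this case.

**Step 3: the case $m\delta<C_1$.** Now $\varepsilon\le C/m\le1$, provided $m_0$ is large. Let $D=d\cdot d_K(\mu_{M'},\mu_A\boxtimes\mu_B)$. By (2.6), we may take $\overline Y=\pi D$. Corollary 3.4 gives $\mathbb P(\mathcal G^c)\le d^Ce^{-cmK}$.

Put $b=\operatorname{Re}\omega$. Since $|h'|+|h''|\le CD$ on the segment $[b,\omega]$, we have
$$\Xi_0=t_0h'(b)+O(\varepsilon^2D),$$
with a deterministic real $t_0=O(\varepsilon)$. Moreover $g''(b)\asymp J\ge cK/\varepsilon$. If $c_1$ is small, $\mathcal G$ is therefore contained in the event of Lemma 4.4. That lemma with $t=2c_2t_0$, together with (5.4) and Cauchy–Schwarz, gives
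$$\mathbb E[\mathbf 1_{\mathcal G}e^{c_2\Xi}]\le e^{C/m}\Big(\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\Big(Cc_2\Big(\frac D{m^2}+\frac{Y^2}K\Big)\Big)\Big]\Big)^{1/2}.$$

By Corollary 3.4, $D\le C\log d+D'$, where $D'\ge0$ and $\mathbb Ee^{cD'}\le2$. If $D'\le\log d$, then $Y^2/K\le C(\log d)/m^2$, because $K\ge\log d$. Otherwise $Y\le CD'/m$, and on $\mathcal G$ we have
$$Y^2/K\le\min(Y^2,Y)\le C\min\big((D'/m)^2,\,D'/m\big).$$
For small $c_2$, the last expectation is thus at most $\exp(C(\log d)/m^2)$. ∎

*Proof of Theorem 1.1.* Start with the marked factors, and repeatedly merge two of smallest weight. Stop when one of the following occurs: fewer than $m_0$ matrices remain, an event $\mathcal G$ fails, or the total mark leaves the closed disc $|\zeta-\zeta_0|\le\phi/2$. The probability that some $\mathcal G$ fails is at most $d^Ce^{-cK}$.

For each of the six choices of $\Xi$, consider the process $\exp(c_2\sum\Xi-C\sum\gamma_m)$, with sums over the mergers made so far. Set it equal to zero once some $\mathcal G$ fails. By Proposition 5.2, it is a nonnegative supermartingale. Since $\sum\gamma_m\le C\log d$, the maximal inequality shows that all partial sums $\sum\Xi$ are at most $K/4$, outside an event of probability $d^Ce^{-cK}$.

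Outside these exceptional events, the total mark moves by less than $K/(2P)=\phi/2$. The procedure then ends with fewer than $m_0$ matrices, and the imaginary part of the total action has changed by at most $K/4$. By Lemma 5.1, the free convolution $\nu$ of their eigenvalue distributions satisfies $d|F_\nu(E)-F_\mu(E)|\le CK$.

Now merge the remaining matrices in any order. By [BV, Proposition 4.14], free multiplicative convolution with a fixed measure does not increase $d_K$. Applying Corollary 3.4 fewer than $m_0$ times, we see that the final eigenvalue distribution is within $CK/d$ of $\nu$, outside a further event of probability $d^Ce^{-cK}$. By Section 2.2, it has the law of $\mu_M$. This proves (5.1).

Lemma 2.1 now gives the theorem for $s\ge C\log d$. For smaller $s$, the bound is trivial after enlarging the constant. ∎

## 6 Relation to the LLN for free multiplicative convolution

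Theorem 1.1 gives the random matrix counterpart of the conjecture in [FU], with no restriction on the relative size of $n$ and $d$.

**Corollary 6.1.** *Let $\mu\in\mathcal P_+$ with $\mu\ne\delta_0$. Let $A^{(d)}\in M_d(\mathbb C)$ be positive semidefinite with $\mu_{A^{(d)}}\to\mu$ weakly, and let $n=n(d)\to\infty$. Form $M$ as in (1.1) from $n$ copies of $A^{(d)}$. Then $\mu_{M^{1/n}}\to\Phi(\mu)$ weakly, almost surely.*

*Proof.* Put $\nu_d=\mu_{A^{(d)}}^{\boxtimes n}$. The distance $d_K$ is invariant under $x\mapsto x^{1/n}$. By Theorem 1.1 and the Borel–Cantelli lemma, it suffices to treat the image of $\nu_d$ under this map.

We argue as in [HM]. For $\mu(\{0\})<t<1$, weak convergence gives $q_d:=1/S_{A^{(d)}}(t-1)\to q:=1/S_\mu(t-1)$. Multiplicativity of the S-transform gives
$$\int\frac{y_d}{x+y_d}\,\nu_d(\mathrm dx)=t,\qquad y_d=\frac t{1-t}\,q_d^{\,n}.$$
Hence $\limsup F_{\nu_d}(E^n)\le t$ for $E<q$, and $\liminf F_{\nu_d}(E^n)\ge t$ for $E>q$. Since $q$ is the $t$-quantile of $\Phi(\mu)$, the claim follows. ∎

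The additive analogue of Theorem 1.1 is a limiting case.

**Corollary 6.2.** *For all $d\ge2$, $n\ge1$, $s>0$ and Hermitian $B_1,\dots,B_n\in M_d(\mathbb C)$, with $U_i$ independent Haar unitary matrices,*
$$\mathbb P\Big(d_K\big(\mu_{\sum U_i^*B_iU_i},\ \mu_{B_1}\boxplus\cdots\boxplus\mu_{B_n}\big)>\frac sd\Big)\le d^Ce^{-s/C}.$$

*Proof.* Take $A_i=I+\varepsilon B_i$ and apply the map $x\mapsto(x-1)/\varepsilon$. As $\varepsilon\downarrow0$, $(M-I)/\varepsilon$ tends to $\sum V_i^*B_iV_i$, where the $V_i=U_i\cdots U_1$ are independent and Haar distributed. The same expansion holds for free operators. Conclude by lower semicontinuity of $d_K$ and Fatou's lemma. ∎

**Example 6.3 (optimality).** Take $B_i=B/\sqrt n$, with $\operatorname{Tr}B=0$ and $\|B\|_2=1$, and let $n\to\infty$. The free convolution tends to the semicircle law. The matrix sum tends in law to a GUE matrix with its trace removed, rescaled by $(1-d^{-2})^{-1/2}$. These two adjustments change the Kolmogorov distance to the semicircle law by $O(1/d)$ in probability. For the GUE, that distance is of exact order $(\log d)/d$ in probability [CFLW]. Hence the order in Corollary 6.2, and therefore in Theorem 1.1, cannot be improved.

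Section 4 relies on the Gelfand–Naimark formula, which is specific to complex matrices. Our proof therefore does not cover the real case, although we expect the same result there.

**Conjecture 6.4.** Theorem 1.1 remains true for real symmetric positive semidefinite factors and Haar orthogonal matrices.

## References

[AFPU] Arizmendi O., Fujie K., Perales D., Ueda Y., S-transform in finite free probability, arXiv:2408.09337.

[BES] Bao Z., Erdős L., Schnelli K., Spectral rigidity for addition of random matrices at the regular edge, *J. Funct. Anal.* **279** (2020).

[BB] Belinschi S.T., Bercovici H., A new approach to subordination results in free probability, *J. Anal. Math.* **101** (2007).

[BV] Bercovici H., Voiculescu D., Free convolution of measures with unbounded support, *Indiana Univ. Math. J.* **42** (1993).

[Bi] Biane P., Processes with free increments, *Math. Z.* **227** (1998).

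[BCG] Bordenave C., Chafaï D., García-Zelada D., Convergence of the spectral radius of a random matrix through its characteristic polynomial, *Probab. Theory Related Fields* **182** (2022).

[CFLW] Claeys T., Fahs B., Lambert G., Webb C., How much can the eigenvalues of a random Hermitian matrix fluctuate?, *Duke Math. J.* **170** (2021).

[Da] Darroch J.N., On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* **35** (1964).

[DJ] Ding X., Ji H.C., Local laws for multiplication of random matrices, *Ann. Appl. Probab.* **33** (2023).

[FU] Fujie K., Ueda Y., Law of large numbers for roots of finite free multiplicative convolution of polynomials, *SIGMA* **19** (2023), 004, arXiv:2208.11297.

[GN] Gelfand I.M., Naimark M.A., *Unitäre Darstellungen der klassischen Gruppen*, Akademie-Verlag, Berlin, 1957.

[GS] Gorin V., Sun Y., Gaussian fluctuations for products of random matrices, arXiv:1812.06532.

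[HM] Haagerup U., Möller S., The law of large numbers for the free multiplicative convolution, in *Operator Algebra and Dynamics*, Springer, 2013.

[HJ] Hanin B., Jiang T., Global universality of singular values in products of many large random matrices, arXiv:2503.07872.

[HP] Hanin B., Paouris G., Non-asymptotic results for singular values of Gaussian matrix products, arXiv:2005.08899.

[Ho] Hoeffding W., On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* **27** (1956).

[HL] Huang J., Landon B., Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials, *Probab. Theory Related Fields* **175** (2019).

[Ka] Kargin V., Lyapunov exponents of free operators, *J. Funct. Anal.* **255** (2008).

[MSS] Marcus A.W., Spielman D.A., Srivastava N., Finite free convolutions of polynomials, *Probab. Theory Related Fields* **182** (2022).

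[Ne] Newman C.M., The distribution of Lyapunov exponents: exact results for random matrices, *Comm. Math. Phys.* **103** (1986).

[Tu] Tucci G.H., Limits laws for geometric means of free random variables, *Indiana Univ. Math. J.* **59** (2010).
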